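# Following linear programs on the Grassmannian: a short proof of Zhao's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Along the central path of a strictly feasible linear program, the scaled projection matrix obeys a differential equation that does not depend on the program. G. Zhao proved three facts about this equation on the Grassmannian $G(n,m)$. Every solution converges to a stationary point. At each stationary point the Jacobian on the tangent space has an explicit basis of eigenvectors, with eigenvalues in $\{-1,0,1\}$. The stable points are the $\binom nm$ coordinate projections. We give a short, self-contained proof of all three facts, without any nondegeneracy assumption. It assumes no theorem on the limit of the central path and uses no stability theory.

**Keywords:** Linear programming, Central path, Grassmannian, Projection matrix, Attraction region.

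**AMS subject classification:** 90C05, 90C51, 14M15.

## 1 Introduction

Scale the constraint matrix of a linear program (LP) by a point of its central path, and let $M$ be the orthogonal projection onto the resulting row space. Sonnevend, Stoer and Zhao [7] found that $M$ moves according to an equation $M'=h(M)$ in which the data of the program do not appear. Zhao [9] studied this equation as a dynamical system on the Grassmannian, and continued the study in [10].

Zhao's main result has three parts. First, every solution converges to a stationary point. These points have a simple block form, and the limit gives the optimal partition of the associated strictly feasible LP (Theorems 3.4–3.6 of [9]). Second, three explicit families of eigenvectors of the Jacobian span the tangent space at each stationary point (Theorem 4.8). Third, the stable points are the coordinate projections, and they attract everything outside a set of lower dimension (Theorem 5.4 and the discussion after it). Our purpose is to prove all three parts more simply.

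The only earlier proof we know is Zhao's. It takes as given the convergence of the central path to a strictly complementary solution, the analyticity of the path at its endpoint, the principle of linearized stability and the stable manifold theorem. We prove the first of these in a few lines and do not need the other three.

The computations shrink as well. In [9] the limit of $M(t)$ is found by a block elimination followed by separate estimates of three blocks. We take the limit of one basis of its range. The three eigenvector lemmas of [9], each with its own verification and count, are replaced by one formula for the Jacobian, which yields the eigenvectors together with their completeness. The stable points are found by writing down their attraction regions.

Several ingredients are borrowed. The equation has the double bracket form of Brockett [1], with a varying diagonal matrix, and it is familiar that such equations on projections are induced by linear flows on subspaces, cf. [4]. Lemma 3.2 is the standard orthogonality argument for the central path, cf. [2, 6]. Block triangular forms with rescaled rows occur in work on layered least squares [5, 8] and on the analyticity of the central path [3]. The inequalities in Section 5 are the optimality test of the simplex method, and the eigenvectors in Section 4 are Zhao's. Our theorem numbers and comparisons refer to the 2006 preprint of [9]. We have not compared the proofs with those in its journal version or in [10].

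Section 2 recovers the central path from the differential equation. Section 3 proves convergence, Section 4 diagonalizes the Jacobian, and Section 5 determines the stable points without using Section 4. Section 6 comments on two questions raised in [9].

## 2 Relating the differential equation to the central path

Fix $0<m<n$. We write $\mathbf 1$ for a vector of ones, $[d]$ for the diagonal matrix with diagonal $d$, and $x\circ s$ for the entrywise product. Block matrices are displayed after a reordering of the coordinates, and blocks may be empty.

Let $G=G(n,m)$ be the set of real symmetric $n\times n$ matrices $M$ of rank $m$ with $M^2=M$. It is one orbit under conjugation by rotations, hence a compact connected analytic manifold. Its tangent vectors at $M$ are the matrices $\Omega M-M\Omega$ with $\Omega$ skew-symmetric. In an orthonormal basis in which $M=\operatorname{diag}(I,0)$, these are the symmetric matrices with zero diagonal blocks. The tangent space is therefore

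$$T_M=\{D=D^T : MD+DM=D\}.$$

The $m(n-m)$ matrices $uv^T+vu^T$ form a basis of it, where $u$ runs through a basis of $\operatorname{ran}M$ and $v$ through a basis of $\ker M$.

For $d\in\mathbb R^n$ put

$$U_M(d)=M[d](I-M)+(I-M)[d]M\in T_M .$$

The equation of [7, 9] is

$$M'=h(M):=M[M\mathbf 1]+[M\mathbf 1]M-2M[M\mathbf 1]M=U_M(M\mathbf 1). \tag{2.1}$$

Since $h$ is tangent to the compact manifold $G$, the solution $M(t)$ with $M(0)=M_0\in G$ exists for all $t$ and stays in $G$. Given such a solution, define

$$V=\operatorname{ran}M_0,\qquad q(t)=M(t)\mathbf 1,\qquad p(t)=\mathbf 1-q(t),$$

$$x_i(t)=\exp\Big(-\int_0^t p_i\Big),\qquad s_i(t)=\exp\Big(-\int_0^t q_i\Big). \tag{2.2}$$

Thus $x,s>0$ and $x\circ s=e^{-t}\mathbf 1$.

**Lemma 2.1** *For all $t$,*

$$\operatorname{ran}M(t)=[x(t)]V,\qquad x(t)\in\mathbf 1+V^\perp,\qquad s(t)\in\mathbf 1+V.$$

**Proof.** Take $v_0\in V$ and put $v=[s]^{-1}v_0$, so that $v'=[q]v$. The vector $z=(I-M)v$ satisfies

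$$z'=(I-M)[q]v-U_M(q)v=(I-2M)[q]z,\qquad z(0)=0.$$

Hence $z\equiv0$. Comparing dimensions, we get $\operatorname{ran}M=[s]^{-1}V=[x]V$.

As $q\in\operatorname{ran}M$, we have $s'=-[s]q\in V$. As $p\perp\operatorname{ran}M$, we have $x'=-[x]p\in V^\perp$. Finally, $x(0)=s(0)=\mathbf 1$. □

This lemma contains the link with linear programming. Consider

$$\min\{c^T\xi : A\xi=b,\ \xi\ge0\},\qquad \max\{b^Ty : A^Ty+\sigma=c,\ \sigma\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. The instance is *strictly feasible* if it has a feasible pair $(\xi,\sigma)>0$. Its *central path* consists of the feasible pairs with $\xi\circ\sigma=e^{-t}\mathbf 1$. There is at most one for each $t$, because any two satisfy

$$0=(\xi-\tilde\xi)^T(\sigma-\tilde\sigma)=-e^{-t}\sum_i\frac{(\xi_i-\tilde\xi_i)^2}{\xi_i\tilde\xi_i}.$$

**Definition 2.2** *For a strictly feasible instance, let $(\xi^0,\sigma^0)$ be the central pair at $t=0$. As in [9], $M(A,b,c)\in G$ denotes the projection onto the row space of $A[\xi^0]$.*

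The existence of $(\xi^0,\sigma^0)$ is classical [6], and is needed only to make this definition. If $M_0=M(A,b,c)$, then

$$[\xi^0](\mathbf 1+V^\perp)=\xi^0+\ker A,\qquad [\sigma^0](\mathbf 1+V)=\sigma^0+\operatorname{ran}A^T.$$

So by Lemma 2.1 the central path is

$$\xi(t)=\xi^0\circ x(t),\qquad \sigma(t)=\sigma^0\circ s(t), \tag{2.3}$$

and $M(t)$ is the projection onto the row space of $A[\xi(t)]$.

## 3 Stationary points and limits of solutions

A point $M\in G$ is *stationary* if $h(M)=0$.

**Theorem 3.1** *A point $M\in G$ is stationary if and only if, for some partition $(J,K)$ of $\{1,\dots,n\}$,*

$$M=\begin{pmatrix}M_J&0\\0&M_K\end{pmatrix},\qquad M_J\mathbf 1=\mathbf 1,\qquad M_K\mathbf 1=0. \tag{3.1}$$

**Proof.** Let $q=M\mathbf 1$. The equation $U_M(q)=0$ says that $[q]$ preserves $\operatorname{ran}M$ and $\ker M$, that is, $[q]$ commutes with $M$. This holds under (3.1). Conversely, if it holds, then

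$$q\circ q=[q]M\mathbf 1=M[q]\mathbf 1=Mq=q.$$

So $q$ is the indicator vector of a set $J$, and commuting with $[q]$ makes $M$ block diagonal. □

**Lemma 3.2** *As $t\to\infty$, the pair $(x(t),s(t))$ of (2.2) converges to a pair $(\bar x,\bar s)\ge0$. The supports $J$ of $\bar x$ and $K$ of $\bar s$ partition $\{1,\dots,n\}$.*

**Proof.** By Lemma 2.1, $(x(t)-x(\tau))^T(s(t)-s(\tau))=0$. After multiplication by $e^t$ this reads

$$\sum_i\Big(\frac{x_i(\tau)}{x_i(t)}+\frac{s_i(\tau)}{s_i(t)}\Big)=n+ne^{t-\tau}.$$

The case $t=0$ shows that the pair is bounded for $\tau\ge0$. Let $(\bar x,\bar s)$ be any cluster point as $\tau\to\infty$. Its supports $J$ and $K$ are disjoint, since $\bar x\circ\bar s=0$, and

$$\sum_{i\in J}\frac{\bar x_i}{x_i(t)}+\sum_{i\in K}\frac{\bar s_i}{s_i(t)}=n\qquad\text{for all }t. \tag{3.2}$$

Letting $t\to\infty$ along the sequence that defines the cluster point gives $|J|+|K|=n$.

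By (3.2), $x(t)\ge\bar x/n$ and $s(t)\ge\bar s/n$. The disjoint supports of any other cluster point $(\tilde x,\tilde s)$ therefore contain $J$ and $K$, and so equal them. Put $\rho_i=(\bar x_i+\bar s_i)/(\tilde x_i+\tilde s_i)$. Then (3.2) gives $\sum\rho_i=n$, and by symmetry $\sum1/\rho_i=n$. Hence $\sum(\rho_i-1)^2/\rho_i=0$, and the two cluster points coincide. □

**Theorem 3.3** *For every $M_0\in G$, the solution $M(t)$ converges as $t\to\infty$ to a stationary point $\bar M$. This point has the form (3.1) with the partition $(J,K)$ of Lemma 3.2.*

**Proof.** Let $A$ be an $m\times n$ matrix with row space $V$. After row operations we may assume that

$$A=(A_J\ \ A_K)=\begin{pmatrix}A_1&A_2\\0&A_3\end{pmatrix},$$

with $A_1$ and $A_3$ of full row rank. By Lemma 2.1 the rows of $A[x(t)]$ are a basis of $\operatorname{ran}M(t)$. Multiplying the lower rows by $e^t$ gives another basis, the rows of

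$$R(t)=\begin{pmatrix}A_1[x_J]&A_2[x_K]\\0&A_3[s_K]^{-1}\end{pmatrix}\ \longrightarrow\ \begin{pmatrix}A_1[\bar x_J]&0\\0&A_3[\bar s_K]^{-1}\end{pmatrix}. \tag{3.3}$$

The limit has full row rank. So $M=R^T(RR^T)^{-1}R$ converges to the projection $\bar M$ onto its row space, and $\bar M$ is block diagonal.

In particular $p(t)$ and $q(t)$ have limits. For $i\in J$ the integral $\int_0^\infty p_i=-\log\bar x_i$ converges, so $p_i\to0$. In the same way $q_i\to0$ for $i\in K$. Thus $\bar M$ satisfies (3.1). □

**Corollary 3.4** *Let $M_0=M(A,b,c)$ for a strictly feasible instance. Its central path converges to an optimal pair $(\bar\xi,\bar\sigma)$. The support of $\bar\xi$ is $\{i:(\bar M\mathbf 1)_i=1\}$ and the support of $\bar\sigma$ is $\{i:(\bar M\mathbf 1)_i=0\}$.*

**Proof.** By (2.3) the limit is $(\xi^0\circ\bar x,\ \sigma^0\circ\bar s)$, whose supports are $J$ and $K$. It is feasible and complementary, hence optimal. □

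## 4 Eigenspaces of the Jacobian

Fix a stationary point $M$ as in (3.1). Let $n_J,n_K$ be the orders and $m_J,m_K$ the ranks of its two blocks. Write $U=U_M$, and let $L$ be the Jacobian of $h$ at $M$, restricted to $T_M$. We express $L$ through the projection

$$P=\begin{pmatrix}I-M_J&0\\0&M_K\end{pmatrix},\qquad\text{which satisfies}\quad P\mathbf 1=0 .$$

**Lemma 4.1** *For $D\in T_M$ and $d\in\mathbb R^n$,*

$$LD=PD+DP-D+U(D\mathbf 1),\qquad U(d)\mathbf 1=Pd.$$

**Proof.** With $q=M\mathbf 1$, differentiation of (2.1) gives

$$LD=U(D\mathbf 1)+D[q](I-2M)+(I-2M)[q]D.$$

Now use $[q](I-2M)=(I-2M)[q]=P-M$ and $MD+DM=D$. For the second formula,

$$U(d)\mathbf 1=M\binom{0}{d_K}+(I-M)\binom{d_J}{0}=Pd. \qquad\square$$

Choose bases of $\operatorname{ran}M$ and $\ker M$ in which every vector is supported in $J$ or in $K$. Sort the basis matrices $uv^T+vu^T$ of $T_M$, where $u\in\operatorname{ran}M$ and $v\in\ker M$, by these supports. This gives $T_M=T_{-1}\oplus T_0\oplus T_1$, as follows.

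- For $T_{-1}$, $u$ is supported in $J$ and $v$ in $K$. Here $P$ annihilates both vectors.
- For $T_0$, $u$ and $v$ are supported in the same block. Here $P$ fixes one and annihilates the other.
- For $T_1$, $u$ is supported in $K$ and $v$ in $J$. Here $P$ fixes both.

Thus $T_0$ is the space of block diagonal tangent matrices, and

$$PD+DP=(1+\lambda)D\qquad\text{for }D\in T_\lambda. \tag{4.1}$$

**Theorem 4.2** *At every stationary point $M$, the tangent space $T_M$ is the direct sum of the following four subspaces. On each of them $L$ is multiplication by the stated eigenvalue.*

| Type | Elements | Eigenvalue | Dimension |
|---|---|---|---|
| I | $U(d)$ with $Pd=d$ | $1$ | $n_J-m_J+m_K$ |
| II$_+$ | $D\in T_1$ | $1$ | $(n_J-m_J)m_K$ |
| II$_-$ | $D-U(D\mathbf 1)$ with $D\in T_{-1}$ | $-1$ | $m_J(n_K-m_K)$ |
| III | $D\in T_0$ with $D\mathbf 1=0$ | $0$ | $(m_J-1)(n_J-m_J)+m_K(n_K-m_K-1)$ |

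*In particular, $L$ has $m(n-m)$ linearly independent eigenvectors.*

**Proof.** Let $D\in T_\lambda$ and $d=D\mathbf 1$. Substituting (4.1) into Lemma 4.1, and applying (4.1) to $\mathbf 1$, we get

$$LD=\lambda D+U(d),\qquad Pd=(1+\lambda)d.$$

Also, every $U(w)$ is block diagonal and so lies in $T_0$. Hence $LU(w)=U(Pw)$ for all $w\in\mathbb R^n$.

If $\lambda=1$, then $Pd=2d$. This forces $d=0$, so $LD=D$.

If $\lambda=0$, then $Pd=d$. So $D\mapsto D\mathbf 1$ maps $T_0$ into $\operatorname{ran}P$, and $U$ is a right inverse by Lemma 4.1. Therefore $T_0$ is the direct sum of the spaces I and III, on which $L$ is the identity and zero respectively. Their dimensions are $\operatorname{rank}P$ and $\dim T_0-\operatorname{rank}P$, where $\dim T_0=m_J(n_J-m_J)+m_K(n_K-m_K)$.

If $\lambda=-1$, then $Pd=0$, so $L(D-U(d))=-D+U(d)$. The correction $U(d)$ lies in $T_0$, so II$_-$ can replace $T_{-1}$ in the direct sum. □

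**Remark 4.3** Types I, II and III are the families of Lemmas 4.4, 4.5 and 4.7 of [9]. There type III is also described as the tangent space of the manifold of stationary points with the given $J$ and $m_J$. This follows from the table. Such a point amounts to a subspace of dimension $m_J-1$ in $\mathbf 1^\perp\subset\mathbb R^J$ and one of dimension $m_K$ in $\mathbf 1^\perp\subset\mathbb R^K$, an empty block being ignored. So the manifold has the same dimension as $\ker L$. Since $h$ vanishes on it, its tangent space is $\ker L$.

## 5 Stable points and their attraction regions

**Definition 5.1** *As in [9], a point of $G$ is* **stable** *if all solutions starting in some neighborhood of it in $G$ converge to it. Its* **attraction region** *is the set of all $M_0\in G$ whose solutions converge to it.*

Let $B\subset\{1,\dots,n\}$ have $m$ elements, let $N$ be its complement, and let $E_B$ be the coordinate projection onto $\mathbb R^B$. The open set $G_B=\{M\in G:\det M_{BB}\ne0\}$ is the usual chart around $E_B$. Its points are the projections onto the row spaces of the matrices $(I\ \ X)$, with columns ordered as $(B,N)$. The coordinate $X=M_{BB}^{-1}M_{BN}$ ranges over $\mathbb R^{m\times(n-m)}$. Put

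$$\beta=\mathbf 1+X\mathbf 1,\qquad \gamma=\mathbf 1-X^T\mathbf 1,\qquad S_B=\{M\in G_B:\beta>0,\ \gamma>0\}.$$

The set $S_B$ is open, and it contains $E_B$, where $X=0$.

For $M_0\in G_B$, the vector $(\beta,0)$ is the only point of $\mathbf 1+V^\perp$ that vanishes on $N$. Likewise $(0,\gamma)$ is the only point of $\mathbf 1+V$ that vanishes on $B$. In the notation of Lemma 3.2, therefore,

$$J\subseteq B\ \Rightarrow\ \bar x_B=\beta,\qquad\qquad J\supseteq B\ \Rightarrow\ \bar s_N=\gamma. \tag{5.1}$$

**Lemma 5.2** *The solution starting at $M_0\in G$ converges to $E_B$ if and only if $M_0\in S_B$.*

**Proof.** By Theorem 3.3 and (3.3), $\bar M=E_B$ holds exactly when $J=B$ and $A_B$ has rank $m$. The rank condition means $M_0\in G_B$, so assume it.

If $J=B$, then $\beta>0$ and $\gamma>0$ by (5.1). Conversely, the vectors $\bar x-(\beta,0)\in V^\perp$ and $\bar s-(0,\gamma)\in V$ are orthogonal, which gives

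$$\beta^T\bar s_B+\gamma^T\bar x_N=0.$$

If $\beta>0$ and $\gamma>0$, this forces $\bar s_B=0$ and $\bar x_N=0$, that is, $J=B$. □

**Theorem 5.3** *The stable points of (2.1) on $G$ are exactly the $\binom nm$ matrices $E_B$, and the attraction region of $E_B$ is $S_B$. The points outside these regions lie in an algebraic subset of $G$ of dimension less than $m(n-m)$.*

**Proof.** By Lemma 5.2, $E_B$ is stable with attraction region $S_B$.

By Cramer's rule,

$$F_B(M)=(\det M_{BB})^{n+1}\prod_{i\in B}\beta_i\prod_{j\in N}\gamma_j$$

is a polynomial in the entries of $M$ that vanishes on $G\setminus G_B$. It equals $1$ at $E_B$. Since $G$ is a connected analytic manifold, the zero set of $F_B$ in $G$ is nowhere dense and of lower dimension. The same holds for the union $Z$ of these zero sets over all $B$.

Let $M_0\notin Z$, and choose an $m$-element set $B$ with $J\subseteq B$ or $J\supseteq B$. Then $M_0\in G_B$, and no entry of $\beta$ or $\gamma$ is zero. By (5.1) the inclusion cannot be strict. Hence $J=B$ and $M_0\in S_B$.

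The regions $S_B$ therefore cover $G\setminus Z$. So every neighborhood of a stable point contains a point whose solution tends to some $E_B$, and the stable point must be one of the $E_B$. □

The regions are open, disjoint and finite in number, and their union is dense. Their boundaries therefore make up the rest of $G$. By Theorem 3.3, these boundaries consist exactly of the points whose solutions tend to stationary points that are not stable. This completes the proof of Zhao's result.

## 6 Two questions on attraction regions

Section 6.1 of [9] asks whether the attraction regions can be described without the differential equation, and whether the closures of any two of them meet. Lemma 5.2 answers both questions. We claim no priority for the answers, since the study of these regions was continued in [10].

For the first question, $S_B$ is the open convex polyhedron $\{X: X\mathbf 1>-\mathbf 1,\ X^T\mathbf 1<\mathbf 1\}$ in the chart $G_B$.

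For the second, take two $m$-element sets $B,B'$ and a bijection $\pi:B\setminus B'\to B'\setminus B$. Let $M$ be the projection onto the span of the unit vectors $e_i$ for $i\in B\cap B'$ and the vectors $e_i+e_{\pi(i)}$ for $i\in B\setminus B'$. Its coordinate $X$ in $G_B$ is a $0$–$1$ matrix with at most one $1$ in each column. So $\theta X$ represents a point of $S_B$ for $0\le\theta<1$, and $M$ lies in the closure of $S_B$. By symmetry it also lies in the closure of $S_{B'}$.

## References

[1] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems", Linear Algebra and its Applications 146 (1991) 79–91.

[2] O. Güler, C. Roos, T. Terlaky and J.-Ph. Vial, "A survey of the implications of the behavior of the central path for the duality theory of linear programming", Management Science 41 (1995) 1922–1934.

[3] M. Halická, "Two simple proofs for analyticity of the central path in linear programming", Operations Research Letters 28 (2001) 9–19.

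[4] U. Helmke and J. B. Moore, *Optimization and Dynamical Systems*, Springer, 1994.

[5] T. Kitahara and T. Tsuchiya, "An analysis of weighted least squares method and layered least squares method with the basis block lower triangular matrix form", preprint, Optimization Online, May 2008.

[6] C. Roos, T. Terlaky and J.-Ph. Vial, *Interior Point Methods for Linear Optimization*, revised edition, Springer, 2005.

[7] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II", Mathematical Programming 52 (1991) 527–553.

[8] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", Mathematical Programming 74 (1996) 79–120.

[9] G. Zhao, "Representing the space of linear programs as a Grassmannian", preprint, National University of Singapore, February 2006. Journal version: "Representing the space of linear programs as the Grassmann manifold", Mathematical Programming, doi:10.1007/s10107-008-0237-6.

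[10] G. Zhao, "Basis partition of the space of linear programs through a differential equation", research report, National University of Singapore, June 2008.
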